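\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,float,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\err}{\operatorname{err}}

\title{Sharp Complexity of Inexact Best-Response Schemes for\\ Stochastic Nash Games under Arbitrary Update Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic Nash games with a contractive best-response (BR) map, in which players approximate their responses by projected stochastic gradient (SG) steps. Lei, Shanbhag, Pang, and Sen showed that $\cO(1/\epsilon^{2(1+c)+\delta})$ steps per player yield an $\epsilon$-Nash equilibrium, where $c$ grows with randomization, asynchronicity, and delay. We show that none of these need cost any samples, even in the leading constant. (i) We give one inexact BR scheme that takes $(1+\delta)\|S\|^2/\epsilon^2$ steps per player under every update schedule. Here $S=(I-G)^{-1}\sigma$, the matrix $G$ collects the interactions among players, and $\sigma$ collects their gradient bounds divided by their curvatures. The scheme reaches accuracy $\epsilon$ as soon as the classical error bound for noiseless exact BR, on the same schedule, reaches a fixed fraction of $\epsilon$. (ii) For every $G$, the constant $\|S\|^2$ is the exact minimax constant in root mean square when players share their scenarios. With private scenarios, it is optimal up to an absolute factor for uniformly coupled games with any number of players. (iii) If players update at least every $B_1$ epochs and delays are at most $B_2$, then $(1+o(1))(B_1+B_2)\ln(1/\epsilon)/\ln(1/\rho(G))$ epochs suffice, and no dimension-free scheme needs fewer. The optimal constants for samples and for epochs are attained together. Nonsmooth private costs, such as recourse functions, are allowed.
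\end{abstract}

\section{Introduction}
In a stochastic Nash game, each of $N$ players minimizes an expected cost that depends on the decisions of the others. A natural way to seek an equilibrium is to let players respond optimally to what they last heard from their rivals. Facchinei and Pang~\cite{FP} identified a spectral condition under which the proximal BR map is a contraction. The theory of asynchronous iterations~\cite{BT,FJ} then gives convergence under very general patterns of activation and delay. When costs are expectations, a response can only be approximated from samples. Two resources are then at stake: the number of SG steps, and the number of epochs in which strategies are exchanged.

Our starting point is the work of Lei, Shanbhag, Pang, and Sen~\cite{LSPS}.\footnote{Theorem and remark numbers refer to the arXiv version of \cite{LSPS}.} They solve the BR problems to geometrically improving accuracy and obtain the bounds in the second column of Table~\ref{tab}. The exponent of $1/\epsilon$ exceeds two under random activation and grows linearly with the delay. A lower bound on the complexity is left open in~\cite[Remark 3]{LSPS}. Later synchronous BR schemes use sample averages~\cite{LS} or Moreau smoothing~\cite{XS}, and need about $1/\epsilon^2$ samples. The asynchronous scheme of~\cite{XS} concerns potential games and needs about $1/\epsilon^{6}$. Wang, Yi, Zavlanos, and Johansson~\cite{WYZJ} study asynchronous gradient play under the same spectral condition as ours. With exact gradients and no delay, they obtain a squared error of $\cO(B_1^3\ln(k/B_1)/k)$ after $k$ epochs. Synchronous methods that take local SG steps between exchanges are analyzed in~\cite{YCL,ZYRCS}, and the communication cost of deterministic saddle problems in~\cite{LRS}. If all players communicate after every step, the standard analysis of stochastic approximation~\cite{NJLS} already gives the order $1/\epsilon^2$, but the number of epochs is then equally large. To our knowledge, none of these works identifies the optimal constant, or attains it under delays within logarithmically many epochs.

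\medskip\noindent{\bf Challenge and motivation:} An analysis that charges the error of each response through the triangle inequality treats noise as if it were bias. If the contraction factor is $a$, it asks for accuracy $(1-a)\epsilon$ in each of about $1/(1-a)$ rounds, and so for order $(1-a)^{-3}\epsilon^{-2}$ samples. Delay adds a second loss, because a player may spend many samples responding accurately to inaccurate information.

\medskip\noindent{\bf A certificate-driven approach:} Each player keeps a certified bound on its root-mean-square distance to the equilibrium. This certificate sets the steplength, and it is never reset between responses. The player also computes the error bound that noiseless exact BR would have on the realized schedule, and stops sampling when its certificate meets a concave function of that bound. Concavity ensures that every step taken makes nearly full progress, however old the rivals' data are.

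\medskip\noindent{\bf Contributions:} Table~\ref{tab} compares our bounds with those of~\cite{LSPS}.

\paragraph{(i) \em One scheme for all schedules:} With at most $T$ steps per player over the entire run, Theorem~\ref{thm-main} gives
\[
\big(\E\|x_{i,k}-x_i^*\|^2\big)^{1/2}\le (1+\delta)\frac{S_i}{\sqrt T}+C_\delta R_{i,k}\qquad\text{for all players $i$ and epochs $k$}.
\]
Here $R_{i,k}$ is the error bound of exact BR on the given schedule, and $C_\delta$ depends on $\delta$ alone. Hence the step count does not involve the activation probabilities, update frequencies, or delays (Theorem~\ref{thm-comp}). In the synchronous case, the factor $(1-a)^{-3}$ of~\cite{LSPS} improves to $(1-a)^{-2}$.

\paragraph{(ii) \em Lower bounds on samples:} When players share their scenarios, $S_i$ is the exact minimax constant for every player and every interaction matrix (Theorem~\ref{thm-stat} and Proposition~\ref{prop-shared}). With private scenarios, one might hope that the errors of many weakly coupled players average out. Theorem~\ref{thm-mf} shows that in the worst case they do not.

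\paragraph{(iii) \em No asymptotic trade-off:} A chain construction shows that the leading constant in our epoch count is optimal in the synchronous and asynchronous regimes, even for noiseless oracles. Thus neither resource has to be sacrificed for the other (Corollary~\ref{cor-both}).

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Schedule & SG steps in \cite{LSPS} & SG steps here & Epochs here\\ \hline
Synchronous & $\cO(\epsilon^{-2})$, constant $\propto(1-a)^{-3}$ & $(1+\delta)\|S\|^2/\epsilon^2$ & $\frac{\ln(1/\epsilon)}{\ln(1/\varrho)}+\cO(1)$\\ \hline
Randomized & $\cO(\epsilon^{-2(1+c)-\delta})$, $c>0$ & $(1+\delta)\|S\|^2/\epsilon^2$ & $\frac{2\ln(1/\epsilon)}{p_{\min}(1-\varrho^2)}+\cO(1)$\\ \hline
Asynchronous & $\cO(\epsilon^{-2B_1(1+\lceil B_2/B_1\rceil)-\delta})$ & $(1+\delta)\|S\|^2/\epsilon^2$ & $\frac{(B_1+B_2)\ln(1/\epsilon)}{\ln(1/\varrho)}+\cO(1)$\\ \hline
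\end{tabular}
\caption{Complexity per player, for any fixed $\delta>0$ and $\varrho\in(\rho(G),1)$.}\label{tab}
\end{table}

\noindent{\bf Organization:} Section~\ref{sec-form} sets up the game and the schedules. Section~\ref{sec-scheme} presents and analyzes the scheme. Section~\ref{sec-lower} gives the lower bounds, and Section~\ref{sec-conc} concludes. Two longer constructions appear in the appendices.

\medskip\noindent{\bf Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$ norm on $\Real^N$, and $\rms{z}\triangleq(\E\|z\|^2)^{1/2}$. The projection onto $X_i$ is $\Pi_{X_i}$, and $\rho(\cdot)$ is the spectral radius. Inequalities between vectors are componentwise.

\section{Problem Formulation and Preliminaries}\label{sec-form}
\subsection{Problem statement}
Player $i\in\cN\triangleq\{1,\dots,N\}$ solves
\[
\min_{x_i\in X_i}\ f_i(x_i,x_{-i})+c_i(x_i),\qquad f_i(x)\triangleq\E[\psi_i(x;\xi)],
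\]
where $c_i$ is a private cost that may be nonsmooth and expectation-valued. Let $X\triangleq\prod_iX_i$. A Nash equilibrium (NE) is a profile $x^*\in X$ in which each $x_i^*$ solves this problem given $x_{-i}^*$.

\begin{assumption}\label{ass-game}
There are constants $\zeta_i>0$, $\zeta_{ij}\ge0$, and $M_i>0$ such that the following hold for all $i$.\\
(a) $X_i\subset\Real^{n_i}$ is nonempty, compact, and convex, and $c_i:X_i\to\Real$ is convex and lower semicontinuous. The function $f_i(\cdot,x_{-i})$ is differentiable near $X_i$ and $\zeta_i$-strongly convex on $X_i$.\\
(b) $\|\nabla_{x_i}f_i(x_i,x_{-i})-\nabla_{x_i}f_i(x_i,x'_{-i})\|\le\sum_{j\ne i}\zeta_{ij}\|x_j-x_j'\|$ for all $x,x'\in X$.\\
(c) A measurable oracle $g_i(x;\xi)$ satisfies $F_i(x)\triangleq\E[g_i(x;\xi)]\in\nabla_{x_i}f_i(x)+\partial c_i(x_i)$ and $\E\|g_i(x;\xi)\|^2\le M_i^2$ for all $x\in X$.\\
(d) The matrix $G$ with $G_{ii}=0$ and $G_{ij}=\zeta_{ij}/\zeta_i$ for $j\neq i$ has $\rho(G)<1$.
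\end{assumption}

The complexity is governed by the positive vectors
\[
\sigma\triangleq(M_i/\zeta_i)_{i\in\cN},\qquad S\triangleq(I-G)^{-1}\sigma=\sigma+G\sigma+G^2\sigma+\cdots.
\]
For a random profile $x$, let $\err(x)\triangleq(\rms{x_i-x_i^*})_{i\in\cN}$. For $q\in\{2,\infty\}$, we call $x$ an $\epsilon$-NE$_q$ if $\|\err(x)\|_q\le\epsilon$. By Jensen's inequality, this implies the notions of the same name in~\cite{LSPS}, which use first moments.

\begin{remark}\label{rem-class}
Assumption~\ref{ass-game} covers the games of~\cite{LSPS}. There, $\zeta_i$ and $\zeta_{ij}$ are bounds on Hessian blocks, $\mu>0$ is a proximal parameter, and $\Gamma$ has entries $\Gamma_{ii}=\mu/(\mu+\zeta_i)$ and $\Gamma_{ij}=\zeta_{ij}/(\mu+\zeta_i)$. Their hypotheses imply $\rho(\Gamma)<1$, which forces $\zeta_i>0$. For each $\varrho\in(\rho(\Gamma),1)$, some $v>0$ satisfies $\Gamma v\le\varrho v$, and this gives $Gv\le\varrho v$. Hence $\rho(G)\le\rho(\Gamma)$. Moreover,
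\begin{equation}\label{S-Gamma}
S=(I-\Gamma)^{-1}\big(M_i/(\mu+\zeta_i)\big)_{i\in\cN}.
\end{equation}
In a two-stage game, $c_i$ is the first-stage cost plus the expected recourse cost. Condition (c) then asks for unbiased recourse subgradients with bounded second moments, as in~\cite[Section 6]{LSPS}.
\end{remark}

\subsection{Background on BR maps}
Let $\widehat x_i(y)$ denote the best response of player $i$ to $y_{-i}$. The next lemma is standard (cf.~\cite{FP,WYZJ}).

\begin{lemma}\label{lem-basic}
Let Assumption~\ref{ass-game} hold. Then $\|\widehat x_i(y)-\widehat x_i(y')\|\le\sum_jG_{ij}\|y_j-y_j'\|$, and there is a unique NE $x^*$. For all $x\in X$ we have $\|x_i-x_i^*\|\le\sigma_i$ and
\begin{equation}\label{key}
F_i(x)^T(x_i-x_i^*)\ge\zeta_i\|x_i-x_i^*\|\Big(\|x_i-x_i^*\|-\sum_jG_{ij}\|x_j-x_j^*\|\Big).
\end{equation}
\end{lemma}
\begin{proof}
The point $z=\widehat x_i(y)$ is characterized by
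\begin{equation}\label{vi}
\nabla_{x_i}f_i(z,y_{-i})^T(x_i-z)+c_i(x_i)-c_i(z)\ge0\qquad\forall x_i\in X_i.
\end{equation}
Add the two instances of \eqref{vi} for $y$ and $y'$, each tested at the other response, and use (a) and (b). This gives the Lipschitz bound. Since $GS=S-\sigma<S$, the BR map contracts the norm $\max_i\|x_i\|/S_i$, so it has a unique fixed point.

Next, \eqref{vi} at $x^*$ and the subgradient inequality for $c_i$ at $x_i$ give
\[
F_i(x)^T(x_i-x_i^*)\ge\big(\nabla_{x_i}f_i(x)-\nabla_{x_i}f_i(x^*)\big)^T(x_i-x_i^*),
\]
and \eqref{key} follows from (a) and (b). Taking $x_{-i}=x_{-i}^*$ in \eqref{key} and using $\|F_i\|\le M_i$ yields $\|x_i-x_i^*\|\le\sigma_i$.
\end{proof}

We fix numbers $D_i\in(0,\sigma_i]$ with $\rms{x_{i,0}-x_i^*}\le D_i$. By Lemma~\ref{lem-basic}, the choice $D=\sigma$ is always valid.

\subsection{Schedules and envelopes}
A \emph{schedule} specifies, for each epoch $k\ge0$, a possibly empty set $I_k\subseteq\cN$ of active players and delays $\tau_{ij}(k)\in\{0,\dots,k\}$. An active player $i$ sees $y_k^i\triangleq(x_{j,k-\tau_{ij}(k)})_{j\ne i}$. The three regimes of~\cite{LSPS} are the following.
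\begin{itemize}
\item \emph{Synchronous:} $I_k=\cN$ and there is no delay.
\item \emph{Randomized:} the sets $I_k$ are independent, $\mathbb P(i\in I_k)=p_i\ge p_{\min}>0$, and there is no delay.
\item \emph{Asynchronous:} each player is active at least once in any $B_1$ consecutive epochs, and $\tau_{ij}(k)\le B_2$. We put $B\triangleq B_1+B_2$.
\end{itemize}

\begin{assumption}\label{ass-sample}
(a) The schedule is independent of the pair formed by $x_0$ and all the samples.\\
(b) The samples $\xi_{i,k}^1,\xi_{i,k}^2,\dots$ of player $i$ in epoch $k$ are i.i.d.\ copies of $\xi$. This sequence is independent of the $\sigma$-field generated by $x_0$ and all samples of earlier epochs.
\end{assumption}
Samples of different players within one epoch may be dependent, or even equal. Remark~\ref{rem-sync} removes (a) in the asynchronous regime.

An \emph{envelope} is an array $R_{i,k}$, determined by the schedule, with $R_{i,0}\ge D_i$ and
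\begin{equation}\label{env}
R_{i,k+1}\ge\sum_jG_{ij}R_{j,k-\tau_{ij}(k)}\quad(i\in I_k),\qquad R_{i,k+1}=R_{i,k}\quad(i\notin I_k).
\end{equation}
The \emph{minimal envelope} has equality throughout. By Lemma~\ref{lem-basic}, it is the classical error bound for exact BR on the given schedule. Players can compute it by attaching one number to each published strategy. This requires no global clock and no knowledge of $p_i$, $B_1$, or $B_2$.

\section{An Inexact BR Scheme for Arbitrary Schedules}\label{sec-scheme}
\subsection{Description of algorithm}
Choose $\theta\in(0,1)$ and positive integer budgets $T_i$. Define
\[
s_i\triangleq\frac{\sigma_i}{\sqrt{(1-\theta)T_i}},\qquad w\triangleq(I-G)^{-1}s,\qquad b\oplus b'\triangleq\big(b^\theta+b'^{\,\theta}\big)^{1/\theta}\quad(b,b'\ge0).
\]

\begin{algorithm}[H]
\caption{Certificate-driven inexact BR scheme}\label{alg}
Set $r_i:=D_i$ for all $i$. In epoch $k=0,1,\dots$, inactive players change nothing, and each $i\in I_k$ does the following.
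\begin{enumerate}
\item[(1)] Read $y_k^i$, compute $R_{i,k+1}$, and set $z:=x_{i,k}$ and $t:=1$.
\item[(2)] While $r_i>w_i\oplus R_{i,k+1}$, perform in order
\begin{gather*}
h:=\frac{s_i}{\sigma_i}\Big(\frac{r_i}{w_i}\Big)^{1-\theta},\qquad
z:=\Pi_{X_i}\Big[z-\frac{r_ih}{M_i(1+h^2)}\,g_i(z,y_k^i;\xi_{i,k}^t)\Big],\\
r_i:=r_i\exp(-h^2/2),\qquad t:=t+1.
\end{gather*}
\item[(3)] Publish $x_{i,k+1}:=z$ and $R_{i,k+1}$.
\end{enumerate}
\end{algorithm}

As in~\cite{LSPS}, step (2) applies projected SG steps to a BR problem with frozen rivals. The steplengths and the stopping rule are different, and no proximal term is needed. The idea of tuning a steplength to a running error bound is borrowed from self-tuned stochastic approximation~\cite{YNS}.

\subsection{Convergence analysis}
The first lemma sharpens the usual one-step recursion~\cite{NJLS}. A step makes progress when the certificate exceeds the error inherited from the rivals.

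\begin{lemma}\label{lem-step}
Let Assumption~\ref{ass-game} hold. Let $z\in X_i$ and $y\in\prod_{j\ne i}X_j$ be random, and let $\xi$ be independent of $(z,y)$. Suppose the numbers $r\in(0,\sigma_i]$ and $h>0$ satisfy
\[
\rms{z-x_i^*}\le r,\qquad\sum_{j\neq i}G_{ij}\rms{y_j-x_j^*}\le r-\sigma_ih.
\]
Let $z^+=\Pi_{X_i}[z-\gamma g_i(z,y;\xi)]$ with $\gamma=rh/(M_i(1+h^2))$. Then $\rms{z^+-x_i^*}\le r\exp(-h^2/2)$.
\end{lemma}
\begin{proof}
The hypotheses give $h\le r/\sigma_i\le1$. Put
\[
\lambda\triangleq\gamma\zeta_i=\frac{r}{\sigma_i}\cdot\frac{h}{1+h^2}\le\frac12.
\]
By nonexpansiveness of the projection, Assumption~\ref{ass-game}(c), and \eqref{key},
\[
\E\|z^+-x_i^*\|^2\le(1-2\lambda)\E\|z-x_i^*\|^2+2\lambda\sum_{j\neq i}G_{ij}\E\big[\|z-x_i^*\|\,\|y_j-x_j^*\|\big]+\lambda^2\sigma_i^2.
\]
Since $1-2\lambda\ge0$, the Cauchy--Schwarz inequality bounds the right side by $r^2-2\lambda r\sigma_ih+\lambda^2\sigma_i^2$. With $t=h^2\le1$, this equals
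\[
r^2\Big(1-\frac{2t}{1+t}+\frac{t}{(1+t)^2}\Big)=r^2\Big(1-t+\frac{t^3}{(1+t)^2}\Big)\le r^2\Big(1-\frac t2\Big)^2\le r^2e^{-t},
\]
where we used $(1+t)^2\ge4t$.
\end{proof}

The second lemma shows that the stopping rule always leaves the margin that Lemma~\ref{lem-step} requires. By convexity of $t\mapsto t^{1/\theta}$,
\begin{equation}\label{tangent}
b\oplus b'\le\chi^{1-1/\theta}\,b+(1-\chi)^{1-1/\theta}\,b'\qquad\forall\chi\in(0,1),\ b,b'\ge0.
\end{equation}

\begin{lemma}\label{lem-slack}
Let $b\in\Real_+^N$, $R\ge(Gb)_i$, and $r>w_i\oplus R$. Then
\[
\sum_jG_{ij}(w_j\oplus b_j)\le r-s_i(r/w_i)^{1-\theta}.
\]
\end{lemma}
\begin{proof}
Take $\chi=(w_i/r)^\theta\in(0,1)$. Then $w_i=\chi^{1/\theta}r$ and $R<(1-\chi)^{1/\theta}r$. Apply \eqref{tangent} to every term and use $(Gw)_i=w_i-s_i$:
\[
\sum_jG_{ij}(w_j\oplus b_j)\le\chi^{1-1/\theta}(w_i-s_i)+(1-\chi)^{1-1/\theta}R\le\chi r-\chi^{1-1/\theta}s_i+(1-\chi)r.
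\]
Finally, $\chi^{1-1/\theta}=(r/w_i)^{1-\theta}$.
\end{proof}

\begin{theorem}[\bf Error bound for every schedule]\label{thm-main}
Let Assumptions~\ref{ass-game} and~\ref{ass-sample} hold, and run Algorithm~\ref{alg} with any schedule and any envelope. Conditionally on the schedule, the following hold for all $i$ and $k$.

\noindent(a) Player $i$ takes at most $T_i$ projected SG steps over the entire run.

\noindent(b) $\rms{x_{i,k}-x_i^*}\le w_i\oplus R_{i,k}$.

\noindent(c) Let all budgets equal $T$, and let $\theta=\delta/3$ with $\delta\in(0,1]$. Then, with $C_\delta\triangleq(18/\delta^2)^{3/\delta}$,
\begin{equation}\label{two-term}
\rms{x_{i,k}-x_i^*}\le(1+\delta)\frac{S_i}{\sqrt T}+C_\delta R_{i,k}.
\end{equation}
If instead $\theta=1/2$, then $\rms{x_{i,k}-x_i^*}\le3S_i/\sqrt T+2R_{i,k}$.
\end{theorem}
\begin{proof}
Given the schedule, all certificates, steplengths, and step counts are deterministic.

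(a) Let $u\triangleq(w_i/r_i)^{2(1-\theta)}>0$. In step (2) we have $h^2=1/((1-\theta)T_iu)$. Thus one SG step replaces $u$ by
\[
u\exp\big((1-\theta)h^2\big)=u\exp\big(1/(T_iu)\big)\ge u+1/T_i.
\]
Nothing else changes $u$, so $u>1$ after $T_i$ steps. A step is taken only if $r_i>w_i$, that is, only if $u<1$.

(b) Let $r_{j,k}\le D_j\le\sigma_j$ be the value of $r_j$ at the start of epoch $k$. We show by induction on $k$ that
\begin{equation}\label{ind}
\rms{x_{j,k}-x_j^*}\le r_{j,k}\le w_j\oplus R_{j,k}\qquad\forall j\in\cN.
\end{equation}
This holds at $k=0$. Suppose it holds up to index $k$. It persists for inactive players, so let $i\in I_k$ and put $b_j=R_{j,k-\tau_{ij}(k)}$. Whenever the loop condition holds, \eqref{ind}, \eqref{env}, and Lemma~\ref{lem-slack} give
\[
\sum_{j}G_{ij}\rms{x_{j,k-\tau_{ij}(k)}-x_j^*}\le\sum_jG_{ij}(w_j\oplus b_j)\le r_i-\sigma_ih.
\]
By Assumption~\ref{ass-sample}, the current sample is independent of $(z,y_k^i)$. Lemma~\ref{lem-step} therefore shows that each pass through the loop preserves $\rms{z-x_i^*}\le r_i$. The loop ends by (a), and on exit $r_i\le w_i\oplus R_{i,k+1}$. This proves \eqref{ind} at $k+1$.

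(c) Here $w=S/\sqrt{(1-\theta)T}$. Use \eqref{tangent} with $\chi=e^{-\theta^2}$. Then $\chi^{1-1/\theta}=e^{\theta-\theta^2}\le1+\theta$. Since $1-\chi\ge\theta^2/2$, we also have $(1-\chi)^{1-1/\theta}\le(2/\theta^2)^{1/\theta}=C_\delta$. For $\theta=\delta/3\le1/3$,
\[
(1+\theta)(1-\theta)^{-1/2}\le(1+\theta)^2\le1+\delta,
\]
which gives \eqref{two-term}. For $\theta=1/2$, take $\chi=1/2$.
\end{proof}

A variant of the scheme needs no budget in advance.

\begin{proposition}[\bf Convergence without a budget]\label{prop-any}
Let Assumptions~\ref{ass-game} and~\ref{ass-sample} hold, and suppose that no row of $G$ vanishes. Run Algorithm~\ref{alg} with the minimal envelope, the loop condition $r_i>S_i^{1-\theta}R_{i,k+1}^\theta$, and $h:=(1-\theta)r_i/S_i$. Let $t_{i,k}$ be the number of steps taken by player $i$ before epoch $k$. Conditionally on the schedule,
\[
\rms{x_{i,k}-x_i^*}\le\min\Big\{\frac{S_i}{(1-\theta)\sqrt{t_{i,k}}},\ S_i^{1-\theta}R_{i,k}^\theta\Big\}.
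\]
\end{proposition}
\begin{proof}
Each step raises $(S_i/r_i)^2$ by at least $(1-\theta)^2$. Hence $r_i\le S_i/((1-\theta)\sqrt t)$ after $t$ steps. The envelope is positive, so every loop ends. With $b$ as in the preceding proof, H\"older's inequality and the loop condition give
\[
\sum_jG_{ij}S_j^{1-\theta}b_j^\theta\le(S_i-\sigma_i)^{1-\theta}R_{i,k+1}^\theta\le r_i(1-\sigma_i/S_i)^{1-\theta}\le r_i-\sigma_ih.
\]
The induction \eqref{ind} now applies with $S_j^{1-\theta}R_{j,k}^\theta$ in place of $w_j\oplus R_{j,k}$. Its base case holds because $D\le S$.
\end{proof}

\subsection{Overall iteration complexity analysis}
Fix $\varrho\in(0,1)$ and $v\ge D$ with $Gv\le\varrho v$. Every $\varrho\in(\rho(G),1)$ is admissible, with $v=(I-G/\varrho)^{-1}D$.

\begin{theorem}[\bf Overall iteration complexity]\label{thm-comp}
Let Assumptions~\ref{ass-game} and~\ref{ass-sample} hold. Let $q\in\{2,\infty\}$, $\delta\in(0,1]$, and $0<\epsilon\le\|v\|_q$. Run Algorithm~\ref{alg} with the minimal envelope, $\theta=\delta/3$, and all budgets equal to
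\[
T=\big\lceil(1+\delta)^4\|S\|_q^2/\epsilon^2\big\rceil.
\]
Then no player takes more than $T$ steps, on any sample path. With $\Lambda\triangleq\ln\big(2C_\delta\|v\|_q/(\delta\epsilon)\big)$, the profile $x_k$ is an $\epsilon$-NE$_q$ in each of the following cases:

\noindent(a) the schedule is synchronous and $k\ge\Lambda/\ln(1/\varrho)$;

\noindent(b) the schedule is randomized and $k\ge2\Lambda/(p_{\min}(1-\varrho^2))$;

\noindent(c) the schedule is asynchronous and $k\ge(B_1+B_2)\lceil\Lambda/\ln(1/\varrho)\rceil$;

\noindent(d) the schedule is deterministic, every player is active infinitely often, $k-\tau_{ij}(k)\to\infty$ for all $i,j$, and $k$ is large enough.
\end{theorem}
\begin{proof}
The step count is Theorem~\ref{thm-main}(a). Let $m_{i,k}\triangleq\rms{R_{i,k}}$. By \eqref{two-term} and Minkowski's inequality,
\[
\|\err(x_k)\|_q\le\frac{\epsilon}{1+\delta}+C_\delta\|m_k\|_q.
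\]
Since $\delta/2\le\delta/(1+\delta)$, it suffices to show that $m_k\le e^{-\Lambda}v$. By induction, $R_{i,k}\le v_i$ on every schedule.

(a) Here $R_k=G^kD\le\varrho^kv$.

(b) Since $I_k$ is independent of $R_k$, we have $m_{i,k+1}^2\le(1-p_i)m_{i,k}^2+p_i(Gm_k)_i^2$. Induction gives $m_k\le(1-p_{\min}(1-\varrho^2))^{k/2}v$.

(c) We claim that $R_k\le\varrho^{\lfloor k/B\rfloor}v$. This is clear for $k<B$. For $k\ge B$, the last activation of player $i$ before epoch $k$ lies in $[k-B_1,k-1]$, and it reads indices in $[k-B,k-1]$. By induction, $R_{i,k}\le\varrho^{\lfloor k/B\rfloor-1}(Gv)_i\le\varrho^{\lfloor k/B\rfloor}v_i$.

(d) Suppose $R_k\le\varrho^nv$ for all $k\ge k_n$. Eventually every index read is at least $k_n$. Once each player has been active after that time, $R_k\le\varrho^{n+1}v$ holds from then on. Hence $R_k\to0$.
\end{proof}

\begin{remark}
(i) Let $a=\|\Gamma\|<1$. The best synchronous bound in~\cite[Corollary 1]{LSPS} is at least $NQ_i/(2(1-\eta)(\eta-a)^2\epsilon^2)$, where $\eta\in(a,1)$ and $Q_i\ge2M_i^2/\mu^2$. This exceeds $3NQ_i/((1-a)^3\epsilon^2)$ for every $\eta$. In contrast, \eqref{S-Gamma} gives $\|S\|_2^2\le N\max_iQ_i/(2(1-a)^2)$.

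\noindent(ii) Under the diagonal dominance used for the asynchronous scheme of~\cite{LSPS}, we have $\|S\|_\infty\le\max_iM_i/(\zeta_i-\sum_{j\ne i}\zeta_{ij})$.

\noindent(iii) In regimes (a)--(c), $\E R_{i,k}$ decays geometrically. The iterates of Proposition~\ref{prop-any} thus satisfy $\sum_k\E\|x_{i,k}-x_i^*\|<\infty$, and converge to $x^*$ almost surely.
\end{remark}

\begin{remark}\label{rem-sync}
Suppose that players know $B_1$, $B_2$, and the epoch number. They can then simulate any synchronous scheme by a synchronizer~\cite{Awerbuch}. Each player performs its $(n+1)$st synchronous update at its first activation in $[nB+B_2,(n+1)B)$, and publishes its two latest iterates. Every index it reads at that time is at least $nB$, so the message contains the rival's $n$th iterate. If samples are indexed by synchronous round, then $x_{nB}$ equals the $n$th synchronous iterate on every path. Theorem~\ref{thm-comp}(c) therefore holds at multiples of $B$ even if activations and delays depend on the samples.
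\end{remark}

\section{Lower Complexity Bounds}\label{sec-lower}
Fix the constants $\zeta_i,\zeta_{ij},M_i,D_i$. Let $\mathcal G$ be the class of all games and oracles, in all dimensions, that satisfy Assumption~\ref{ass-game} with $x_0=0\in X$ and $\|x_i^*\|\le D_i$. A scheme knows these constants and the set $X$. It may be randomized, may query the oracles at any points of $X$, and returns a point $\bar x\in X$. All hard instances below have $c_i=0$ and infinitely differentiable $f_i$.

\subsection{Number of samples}
We consider two ways of sampling. With \emph{shared scenarios}, there is one i.i.d.\ list $\xi^1,\dots,\xi^T$, such as a common market history, and each player may use each entry in at most one query. With \emph{private scenarios}, every query draws a new independent sample. The bounds in this subsection hold even for centralized schemes.

\begin{theorem}\label{thm-stat}
Let the infima below range over schemes that make at most $T$ queries per player.

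\noindent(a) With shared scenarios, for every $i$ and $q\in\{2,\infty\}$,
\[
\liminf_{T\to\infty}\sqrt T\,\inf\sup_{\mathcal G}\err_i(\bar x)\ge S_i,\qquad\liminf_{T\to\infty}\sqrt T\,\inf\sup_{\mathcal G}\|\err(\bar x)\|_q\ge\|S\|_q.
\]
(b) With private scenarios and $A\triangleq(I-G)^{-1}$, for every $i$,
\[
\liminf_{T\to\infty}\sqrt T\,\inf\sup_{\mathcal G}\err_i(\bar x)\ge\Big(\sum_jA_{ij}^2\sigma_j^2\Big)^{1/2}\ge\max\{\sigma_i,\ S_i/\sqrt N\}.
\]
\end{theorem}
\begin{proof}
Fix $\beta\in(0,1)$, $b\in[0,1]^N$, and $t_0>0$. For $|t|\le t_0$, consider the game with $X_j=[-t_0S_j,t_0S_j]$ and
\[
\psi_j(x;\xi)=\zeta_j\big(\tfrac12x_j^2-x_j(Gx)_j-\beta\sigma_j\xi_jx_j\big),\qquad g_j=\nabla_{x_j}\psi_j,
\]
where $\xi_j$ is normal with mean $tb_j$ and variance one. Its equilibrium is $x^*=t\beta A(\sigma_jb_j)_{j}$, which lies in $X$. Also $\rms{g_j}\le\zeta_j(2t_0S_j+\beta\sigma_j(1+t_0))$. Thus all these games belong to $\mathcal G$ for a small $t_0$ that does not depend on $T$.

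For (a), take $b=\mathbf 1$ and $\xi_1=\dots=\xi_N$. For (b), take $b_j$ proportional to $A_{ij}\sigma_j$, with $\|b\|_2=1$. In either case, the output is a function of the scheme's random seed and of a Gaussian array with Fisher information $T$ about $t$.

Give $t$ the prior density $t_0^{-1}\cos^2(\pi t/(2t_0))$ on $[-t_0,t_0]$, whose Fisher information is $\pi^2/t_0^2$. The van Trees inequality~\cite{GL} states that every estimator of $t$ then has Bayes mean-squared error at least $1/(T+\pi^2/t_0^2)$. Consequently, on average over this prior,
\[
\E|\bar x_i-x_i^*|^2\ge\frac{\beta^2\big(\sum_jA_{ij}\sigma_jb_j\big)^2}{T+\pi^2/t_0^2}.
\]
In (a), the same prior serves every $i$, so these bounds may also be summed. Let $T\to\infty$ and then $\beta\to1$. The last inequality in (b) follows from $A_{ii}\ge1$ and the Cauchy--Schwarz inequality.
\end{proof}

Algorithm~\ref{alg} applies directly to private scenarios. With a shared list, players that advance at different speeds could reuse a scenario on which a rival's strategy already depends. A short first phase avoids this.

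\begin{proposition}\label{prop-shared}
Fix $\delta\in(0,1)$ and $\varrho\in(\rho(G),1)$. For all large $T$, there is a synchronous scheme that uses $T$ shared scenarios, runs for $\ln\sqrt T/\ln(1/\varrho)+\cO(1)$ epochs, and satisfies
\[
\err(\bar x)\le\frac{1+2\delta}{\sqrt{1-\delta}}\cdot\frac{S}{\sqrt T}\qquad\text{on all of }\mathcal G.
\]
\end{proposition}
\begin{proof}
Give each player a separate block of $T'=\lfloor\delta T/N\rfloor$ scenarios, and run Algorithm~\ref{alg} with $\theta=1/2$ and budget $T'$. Since $R_k\le\varrho^kv$, Theorem~\ref{thm-main}(c) shows that the error vector is at most $D'\triangleq4S/\sqrt{T'}$ after $\ln\sqrt T/\ln(1/\varrho)+\cO(1)$ epochs. For large $T$ we have $D'\le\sigma$.

Restart from this point with $D'$ in place of $D$, with $\theta=\delta/3$, and with budget $T''=T-NT'\ge(1-\delta)T$. Use the envelope $R_k=\varrho_0^kD'$, where $\varrho_0\in(0,1)$ satisfies $GS\le\varrho_0S$. The ratios $D_i'/w_i$ and $R_{i,k}/w_i$ do not depend on $i$. Hence all players use the same values of $h$ and take the same number of steps in each epoch. They can therefore consume the remaining scenarios together, in accordance with Assumption~\ref{ass-sample}. Since $T''/T'$ is bounded, $C_\delta R_k\le\delta S/\sqrt{T''}$ after $\cO(1)$ further epochs. Now apply \eqref{two-term}.
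\end{proof}

For private scenarios, Theorem~\ref{thm-stat}(b) can lose a factor of nearly $\sqrt N$. This happens under uniform coupling, as in a symmetric Cournot game, because independent errors cancel in the quadratic instances above. The next theorem removes that loss by using nonlinear interactions.

\begin{theorem}\label{thm-mf}
Let $N\ge2$ and $a\in[1/2,1)$. Suppose that $G_{ij}=a/(N-1)$ for $j\ne i$, and that $\sigma_i=\sigma_0$ and $D_i=D_0$ for all $i$, so that $S_i=\sigma_0/(1-a)$. For every $T\geq 1$ and every scheme that makes at most $NT$ queries in total with private scenarios, some game in $\mathcal G$ has
\[
\frac1N\sum_{i=1}^N\E\|\bar x_i-x_i^*\|\ge\frac1{900}\min\Big\{D_0,\ \frac{\sigma_0}{(1-a)\sqrt T}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app-mf}.
\end{proof}

Since $\|\bar x-x^*\|\ge N^{-1/2}\sum_i\|\bar x_i-x_i^*\|$, achieving $\E\|\bar x-x^*\|\le\epsilon$ for small $\epsilon$ takes $\Omega\big(N\sigma_0^2/((1-a)^2\epsilon^2)\big)$ queries per player on average. This matches Theorem~\ref{thm-comp} up to an absolute constant, and supplies the lower bound asked for in~\cite[Remark 3]{LSPS}. For $a<1/2$, Theorem~\ref{thm-stat}(b) is already within a factor of two of $S_i$.

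\subsection{Number of epochs}
In a \emph{distributed} scheme, an active player $i$ learns everything that each rival $j$ knew at the start of epoch $k-\tau_{ij}(k)$. It then queries its own oracle and chooses $x_{i,k+1}$. Inactive players do nothing. Messages are unrestricted, and players may share a random seed.

\begin{theorem}\label{thm-epoch}
Suppose that $\rho(G)>0$. Let $v\ge0$ be a nonzero vector with $Gv=\rho(G)v$ and $v\le D/2$. For all $B_1\ge1$ and $B_2\ge0$, there is a deterministic asynchronous schedule with the following property. For every finite $Q$, every distributed scheme with at most $Q$ queries per player, and all $i$ and $k$,
\[
\sup_{\mathcal G}\E\|x_{i,k}-x_i^*\|\ge v_i\,\rho(G)^{\lfloor k/B\rfloor+1}.
\]
This remains true if the oracles are noiseless.
\end{theorem}
\begin{proof}
See Appendix~\ref{app-epoch}.
\end{proof}

\begin{corollary}[\bf Simultaneous optimality]\label{cor-both}
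Let $\rho(G)>0$ and $q\in\{2,\infty\}$, and let scenarios be shared. As $\epsilon\to0$, one distributed scheme computes an $\epsilon$-NE$_q$, for all games in $\mathcal G$ and all asynchronous schedules with parameters $B_1,B_2$, using
\[
(1+o(1))\frac{\|S\|_q^2}{\epsilon^2}\ \text{ scenarios}\qquad\text{and}\qquad(1+o(1))\frac{(B_1+B_2)\ln(1/\epsilon)}{\ln(1/\rho(G))}\ \text{ epochs}.
\]
Neither leading constant can be lowered, whatever finite amount of the other resource is allowed.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop-shared} with Remark~\ref{rem-sync}, and let $\delta\downarrow0$ and $\varrho\downarrow\rho(G)$ slowly as $\epsilon\to0$. The lower bounds are Theorems~\ref{thm-stat}(a) and~\ref{thm-epoch}. The vector $v$ in the latter exists by the Perron--Frobenius theorem.
\end{proof}

\section{Concluding Remarks}\label{sec-conc}
For stochastic Nash games with a contractive BR map, the schedule determines how long players must wait, while the vector $S=(I-G)^{-1}\sigma$ determines how much they must sample. Three qualifications apply. First, the scheme needs valid bounds $\zeta_i,\zeta_{ij},M_i$. Second, Theorems~\ref{thm-mf} and~\ref{thm-epoch} use high-dimensional strategies and do not address a fixed dimension. Third, with private scenarios and a general matrix $G$, we have only located the minimax constant of player $i$ between $(\sum_jA_{ij}^2\sigma_j^2)^{1/2}$ and $S_i$. We leave its exact value open.

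\appendix
\numberwithin{equation}{section}
\section{A Family of Chain Games}\label{app-chain}
We adapt the chain construction of Nesterov~\cite{Nesterov}, which was split across agents in~\cite{AS}. Hiding its directions at random, in order to handle arbitrary algorithms, follows~\cite{WS}.

Let $\varrho\in(0,1)$ and $0\le v\le D/2$ satisfy $Gv=\varrho v$. Fix integers $L,d\ge1$ and a number $\eta>0$. Put $\beta_l\triangleq\sqrt{1-\varrho^2}\,\varrho^{l-1}$, so that $\sum_{l>m}\beta_l^2=\varrho^{2m}$, and let
\[
X_i=\{x_i=(x_i^1,\dots,x_i^L)\in(\Real^d)^L:\ \|x_i^l\|\le v_i\beta_l\ \ \forall l\}.
\]
Draw independent \emph{keys} $u_i^l$ uniformly from $\{1,\dots,d\}$; we call $l$ the \emph{level} of the key. Write $z[u]$ for the $u$th entry of $z$, and $\mathbf e[u]$ for the $u$th unit vector. Let $\varphi$ be smooth, with $\varphi=0$ on $(-\infty,\eta]$, $0\le\varphi'\le1$, and $\varphi(t)\ge t-2\eta$. Define
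\begin{gather}
b_i^1\triangleq v_i\beta_1,\qquad b_i^{l+1}(x)\triangleq\sum_jG_{ij}\,\varphi\big(x_j^l[u_j^l]\big),\label{def-b}\\
f_i(x)\triangleq\zeta_i\Big(\tfrac12\|x_i\|^2-\sum_{l=1}^Lb_i^l(x)\,x_i^l[u_i^l]\Big).\notag
\end{gather}

Since $G_{ii}=0$, the coefficients $b_i^l$ do not depend on $x_i$. So $f_i$ is $\zeta_i$-strongly convex in $x_i$, and the $l$th block of its gradient is $\zeta_i(x_i^l-b_i^l\mathbf e[u_i^l])$. Minkowski's inequality gives Assumption~\ref{ass-game}(b). From $Gv=\varrho v$ we get $0\le b_i^l\le v_i\beta_l$ on $X$, and hence $\|\nabla_{x_i}f_i\|\le2\zeta_iv_i\le M_i$. With exact gradients as the oracle, the game thus belongs to $\mathcal G$.

The equilibrium has blocks $\bar b_i^l\,\mathbf e[u_i^l]$, where $\bar b_i^1=v_i\beta_1$ and $\bar b_i^{l+1}=\sum_jG_{ij}\varphi(\bar b_j^l)$. These numbers do not depend on $d$ or on the keys, and $\bar b_i^l\to v_i\beta_l$ as $\eta\to0$. Say that $x$ \emph{hits} the key $u_j^l$ if $x_j^l[u_j^l]>\eta$. If $x$ hits no key $u_i^l$ with $l>m$, then
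\begin{equation}\label{tail}
\|x_i-x_i^*\|\ge\Delta_{i,m}\triangleq\Big(\sum_{l=m+1}^L(\bar b_i^l-\eta)_+^2\Big)^{1/2},\qquad\lim_{L\to\infty}\lim_{\eta\to0}\Delta_{i,m}=v_i\varrho^m.
\end{equation}
To \emph{mask} a key in a query is to replace its $\varphi$-term in \eqref{def-b} by zero when forming the answer.

\begin{lemma}\label{lem-mask}
Consider a scheme with at most $Q$ queries per player. Consider also a modified run, with the same seed and samples, in which a list of keys is masked in each query and a list of keys is attached to the output. Suppose that, conditionally on any one query and its list, or on the output and its list, each listed key is uniform. Then, with probability at least $1-(NQ+1)\|v\|_2^2/(\eta^2d)$, the true and modified runs coincide and the output hits no key on its list.
\end{lemma}
\begin{proof}
For $x\in X$, at most $v_j^2\beta_l^2/\eta^2$ entries of $x_j^l$ exceed $\eta$. So a given query, or the output, of the modified run hits a listed key with probability at most $\|v\|_2^2/(\eta^2d)$. Take a union bound. Masking a key that is not hit leaves the answer unchanged, so the two runs coincide when there is no such hit.
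\end{proof}

\section{Proof of Theorem~\ref{thm-mf}}\label{app-mf}
An oracle that reveals a new direction only with small probability appears in~\cite{ACDFSW}. The additional difficulty here is that a few lucky players could lead all the others along the chain. We control this with an exponential potential.

Rescaling costs, we may take $\zeta_i=1$. Put
\[
H=\frac1{1-a}\ge2,\qquad m=\lfloor H\rfloor,\qquad\kappa=\min\Big\{1,\frac m{64T}\Big\},\qquad v_0=\min\Big\{\frac{D_0}6,\frac{\sigma_0H}{100\sqrt T}\Big\}.
\]
Use the chain game with $\varrho=a$ and $v=v_0\mathbf 1$.

\medskip\noindent{\bf The oracle.} For a query $x$ to player $i$, let
\[
\nu_l\triangleq\frac{b_i^l(x)}{v_0\beta_l}\in[0,1],\qquad W\triangleq\sum_{l=1}^L2^l\nu_l\ge2.
\]
Call level $l$ \emph{open} if $2^l\le W/16$, and \emph{closed} otherwise. Let $\xi$ consist of independent uniform variables $\xi_1,\dots,\xi_L$ on $[0,1]$. The $l$th block of the answer is $x_i^l-Y_l\mathbf e[u_i^l]$, where
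\[
Y_l=b_i^l(x)\ \text{ if $l$ is open},\qquad Y_l=\frac{v_0\beta_l}\kappa\,\mathbf 1\{\xi_l<\kappa\nu_l\}\ \text{ if $l$ is closed}.
\]
This oracle is unbiased. We have $\sum_{l\text{ closed}}\nu_l\le(16/W)\sum_l2^l\nu_l=16$ and $\beta_l^2\le2/H$. Therefore
\[
\E\|g_i(x;\xi)\|^2\le4v_0^2+\frac{32v_0^2}{\kappa H}.
\]
If $\kappa=1$, this is at most $20v_0^2\le\sigma_0^2$, because $D_0\le\sigma_0$. Otherwise, since $m\ge H/2$, it is at most $\sigma_0^2/9+4096\,v_0^2T/H^2\le\sigma_0^2$. So the game with this oracle belongs to $\mathcal G$.

\medskip\noindent{\bf The modified run.} Let $\ell_j$ be the highest level $l$ for which an earlier answer of player $j$'s oracle had $Y_l\ne0$, with $\ell_j=0$ if there is none. In each query, mask all keys $u_j^l$ with $l>\ell_j$, and compute $\nu_l$, $W$, and $Y_l$ from the masked coefficients. Attach to the output the keys that are still masked at the end.

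The values $Y_l$ depend only on the query, the new sample, and the unmasked keys. Any further key that enters the answer becomes unmasked. By induction, the masked keys remain independent and uniform given the history and the unmasked keys. Hence Lemma~\ref{lem-mask} applies with $Q=NT$.

\medskip\noindent{\bf The potential.} In the modified run, let $\Phi\triangleq N^{-1}\sum_j2^{\ell_j}$, which is nondecreasing. Let $\Psi$ start at $1$ and increase by $2^l/N$ whenever a closed level $l$ has $Y_l\ne0$. By \eqref{def-b} and $N-1\ge N/2$, every query satisfies $\nu_l\le\frac2N\#\{j:\ell_j\ge l-1\}$. Thus
\begin{equation}\label{W}
W\le\frac2N\sum_j\sum_{l=1}^{\ell_j+1}2^l\le8\Phi.
\end{equation}
In particular, every open level has $2^l\le\Phi/2$.

For each $j$, there are now three possibilities. Either $\ell_j=0$; or $\ell_j$ was reached at a closed level, and then $2^{\ell_j}/N$ was added to $\Psi$; or it was reached at an open level, and then $2^{\ell_j}\le\Phi/2$. Averaging over $j$ gives $\Phi\le\Psi+\Phi/2$, so $\Phi\le2\Psi$ at all times.

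By \eqref{W}, the conditional expected increase of $\Psi$ in one query is at most $\kappa W/N\le16\kappa\Psi/N$. After at most $NT$ queries, therefore,
\[
\E\Phi\le2\E\Psi\le2e^{16\kappa T}\le2e^{m/4}.
\]
Since $m\ge2$, the expected fraction of players with $\ell_j>m$ is at most $\E\Phi/2^{m+1}\le(e^{1/4}/2)^m<1/2$.

\medskip\noindent{\bf Conclusion.} By Lemma~\ref{lem-mask} and \eqref{tail}, the true run satisfies, on average over the keys,
\[
\frac1N\sum_i\E\|\bar x_i-x_i^*\|\ge\Big(\frac12-\frac{(N^2T+1)Nv_0^2}{\eta^2d}\Big)\Delta_{1,m}.
\]
Let $d\to\infty$, then $\eta\to0$, and then $L\to\infty$. The right side tends to $v_0a^m/2$, which is at least $v_0/8$ because $a^m\ge(1-1/H)^H\ge1/4$. So for suitable $L,\eta,d$, some choice of keys gives an average error of at least $v_0/9$. This proves the theorem.\hfill$\Box$

\section{Proof of Theorem~\ref{thm-epoch}}\label{app-epoch}
Use the chain game with $\varrho=\rho(G)$ and exact gradients. Let $I_k=\cN$ if $(k+1)\bmod B\in\{0,\dots,B_2\}$, and let $I_k=\emptyset$ otherwise. Let $\tau_{ij}(k)=\min\{k,B_2\}$. Idle stretches have length $B_1-1$, so this schedule is admissible.

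Put $\ell(k)\triangleq\lfloor(k+1)/B\rfloor$. In the modified run, a query of player $i$ in epoch $k$ masks all keys $u_j^l$ with $j\ne i$ and $l>\ell(k)$. Its answer then involves only the keys of level at most $\ell(k)$ and the key $u_i^{\ell(k)+1}$.

We claim that everything player $i$ knows at the end of epoch $k$ is a function of the seed and these keys. We argue by induction on $k$. The claim holds for the player's own earlier knowledge, because $\ell$ is nondecreasing. In an active epoch, the player also receives what its rivals knew at the start of epoch $k'=k-\min\{k,B_2\}$. If $k'=0$, this involves no key. Otherwise $k'=k-B_2$, and by induction it involves only levels up to $\ell(k'-1)+1=\lfloor k'/B\rfloor+1$. Since epoch $k$ is active, the interval $(k',k+1]$ contains a multiple of $B$. Hence $\lfloor k'/B\rfloor+1\le\ell(k)$, which proves the claim.

It follows that the queries of player $i$ in epoch $k$ are independent of the keys masked in them. Also, the profile $x_k$ is independent of all keys of level above $m\triangleq\lfloor k/B\rfloor+1$. Attach those keys to the output $x_k$. By Lemma~\ref{lem-mask} and \eqref{tail}, on average over the keys,
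\[
\E\|x_{i,k}-x_i^*\|\ge\Big(1-\frac{(NQ+1)\|v\|_2^2}{\eta^2d}\Big)\Delta_{i,m}.
\]
Let $d\to\infty$, then $\eta\to0$, and then $L\to\infty$.\hfill$\Box$

\end{document}
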